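# Classical algorithms for sparse random Hamiltonians at long times and low temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of $m$ random Pauli strings on $n$ qubits is a natural test case for average-case quantum advantage. Ding, King and Schuster showed that its observables can be computed classically to accuracy $\varepsilon$ at a cost scaling as $(1/\varepsilon)^{2+o(1)}$. Their main theorem assumes that $m=\Omega(n^3)$, and that the evolution time, the inverse temperature and $\log(1/\varepsilon)$ are all $o(n/\log n)$. We relax all four restrictions. For $n\le m\le e^{\sqrt n/40}$, and with high probability over the Hamiltonian, we obtain the same accuracy exponent for times $t=o(\sqrt{mn})$, inverse temperatures $\beta=o(m)$ and accuracies $\varepsilon=2^{-o(n)}$. The result covers the spectral amplitude, the partition function, thermal expectations of Hamiltonian terms, and time-ordered and out-of-time-order correlators of fixed Pauli operators. The main step is to control free cumulants up to order a constant times $\sqrt{mn}$, beyond the loop-free regime. We also prove the combinatorial conjecture of Ding, King and Schuster.

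## 1 Introduction

Is a typical chaotic quantum system hard to simulate on a classical computer? Several recent algorithms suggest that the answer can be no, even when one asks for properties that vary from instance to instance [1–4]. These algorithms expand around the mean behavior of an ensemble. It is natural to suspect that a quantum advantage reappears at later times or lower temperatures, where the expansions are no longer controlled.

We study this question for the sparse Pauli model of Chen et al. [5],

$$H=\frac1{\sqrt m}\sum_{i=1}^m\gamma_i,\qquad \gamma_i=J_iP_i, \tag{1}$$

with independent uniform signs $J_i$ and independent uniform $n$-qubit Pauli strings $P_i$. The best previous simulation result we know of is that of Ding, King and Schuster [1], who compute a few free cumulants of the instance and resum them. Their analysis requires that no short product of distinct terms be proportional to the identity. Such *loops* appear at length of order $n/\log n$ when $2n\ll m=\mathrm{poly}(n)$, and their guarantees stop there. They leave superlinear times and inverse temperatures as open problems.

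Our main result is that the model stays classically easy well after loops appear. For $m=n^3$, the admissible time grows from $o(n/\log n)$ to $o(n^2)$, and the admissible inverse temperature grows from $o(n/\log n)$ to $o(n^3)$. The result also holds with as few as $n$ terms and at accuracy $2^{-o(n)}$.

The approach is to count loops instead of excluding them. We compare (1) with an ideal model that has no loops and has independent commutation signs. We expand both in non-backtracking words, and show that the quantities used by the algorithm have almost the same moments in the two models.

## 2 Main results

### 2.1 Review of the sparse Pauli model

Write $\tau=2^{-n}\operatorname{Tr}$, $\rho_\beta=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$ and $A(t)=e^{iHt}Ae^{-iHt}$. The spectrum of $H$ is close to a semicircle, and its edges are studied in [5, 6]. We aim to resolve the instance-dependent deviations from this limit in the five observables of [1]:

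1. the spectral amplitude $\tau(e^{-iHt})$;
2. the partition function $\operatorname{Tr}e^{-\beta H}$;
3. the thermal expectation $\operatorname{Tr}(P_i\rho_\beta)$, for a fixed index $i$;
4. the time-ordered correlator $\operatorname{Tr}(A(t)A\rho_\beta)$;
5. the out-of-time-order correlator $\operatorname{Tr}(A(t)BA(t)B\rho_\beta)$.

Here $A$ and $B$ are distinct non-identity Pauli strings, fixed independently of $H$. The error is relative for the partition function and additive otherwise. As in [1], real arithmetic has unit cost and an operation on Pauli strings costs $O(n)$. Logarithms are natural.

### 2.2 Classical algorithm at long times and low temperatures

**Theorem 1 (Classical algorithm for the sparse Pauli model).** *For every $a\in(0,1]$ there is $c>0$ such that the following holds for all sufficiently large $n$. Suppose that $n\le m\le e^{\sqrt n/40}$ and*

$$0\le t\le c\sqrt{mn},\qquad 0\le\beta\le cm,\qquad 2^{-cn}\le\varepsilon<1,\qquad 2^{-cn/\log m}\le\delta<1 .$$

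*A deterministic classical algorithm computes each of the observables 1–5 to accuracy $\varepsilon$, with probability at least $1-\delta$ over $H$, in time*

$$O\!\left(n\,\delta^{-a}\Big(\frac{1+\beta}{\varepsilon}\Big)^{2+a}\right)+\operatorname{poly}\!\Big(t,\beta,\log\frac1{\varepsilon\delta}\Big).$$

The implied constants in the runtime are absolute. Letting $a$ tend slowly to zero gives the following comparison.

| | Main theorem of [1] | Theorem 1 |
|---|---|---|
| Number of terms | $\Omega(n^3)\le m\le\mathrm{poly}(n)$ | $n\le m\le e^{\sqrt n/40}$ |
| Time $t$ | $o(n/\log n)$ | $o(\sqrt{mn})$ |
| Inverse temperature $\beta$ | $o(n/\log n)$ | $o(m)$ |
| $\log(1/\varepsilon)$ | $o(n/\log n)$ | $o(n)$ |
| $\log(1/\delta)$ | $O(\log n)$ | $o(n/\log m)$ |
| Runtime, up to $\mathrm{poly}(t,\beta)$ | $n\,\delta^{-1}\varepsilon^{-2-o(1)}$ | $n\,\delta^{-o(1)}\varepsilon^{-2-o(1)}$ |

The appendices of [1] also allow $2n\le m<n^3$, provided that $t$, $\beta$ and $\log(1/\varepsilon)$ are at most a small multiple of $m^{1/3}$. The authors show that this extra restriction disappears if a certain counting conjecture holds. We prove the conjecture.

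Let $Z_{q,b}$ be the set of partitions of $[2q]$ into $b$ blocks of even size at least four, in which any two blocks form an even number of alternating quadruples.

**Theorem 2 (The counting conjecture of [1]).** *There is an absolute constant $C$ such that $|Z_{q,b}|\le C^q\,q!/b!$ for all $q\ge2$ and $1\le b\le q/2$.*

Theorem 2 by itself does not remove the barrier at $n/\log n$. That requires the comparison described in Section 3.3.

## 3 Our algorithm

### 3.1 Free Appell expansion

Each observable is obtained from $z_\beta=\tau(e^{-\beta H})$ and a trace

$$N=\tau\big(f_1(H)U_1\cdots f_R(H)U_R\big),\qquad f_j(x)=e^{-(\beta_j+it_j)x}. \tag{2}$$

Here $\beta_1=\beta$, the other $\beta_j$ vanish, and $|t_j|\le t$. The list $U$ is one of $(I)$, $(\gamma_i)$, $(A,A)$ and $(A,B,A,B)$.

Let $\kappa_k$ be the free cumulants of the instance $H$, and let $G(z)=\sum_j\tau(H^j)z^{-j-1}$. The *free Appell polynomials* $\Phi_h$ of Anshelevich [7] are defined by the formal identity

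$$\frac1{z-x}=\sum_{h\ge0}\Phi_h(x)\,G(z)^{h+1}. \tag{3}$$

Expanding each $f_j$ in this basis reduces (2) to the numbers

$$\Gamma_{\mathbf h}=\tau\big(\Phi_{h_1}(H)U_1\cdots\Phi_{h_R}(H)U_R\big).$$

The *order* of $\Gamma_{\mathbf h}$ is $|\mathbf h|=\sum_jh_j$, except that for $U=(\gamma_i)$ it is $h_1+1$. The order of $\kappa_k$ is $k$. We call the $\kappa_k$ with $k\ge3$ and the $\Gamma_{\mathbf h}$ of positive order the *corrections*.

### 3.2 Classical algorithm

For a cutoff $\ell$, put

$$K_\ell(w)=\frac1w+w+\sum_{3\le k\le\ell}\kappa_kw^{k-1},\qquad \phi_h(f;K_\ell)=-\frac1{2\pi i}\oint_{|w|=1}f(K_\ell(w))K_\ell'(w)\,w^{h+1}\,dw. \tag{4}$$

The algorithm has three steps.

1. Compute the moments of $H$ through order $\ell$, with and without the insertions $U_j$, by multiplication in the Pauli basis.
2. Convert them into the corrections of order at most $\ell$.
3. Estimate $N$, and likewise $z_\beta$, by

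$$\widehat N_\ell=\sum_{\mathbf h:\ \text{order}\le\ell}\Gamma_{\mathbf h}\prod_{j=1}^R\phi_{h_j}(f_j;K_\ell). \tag{5}$$

For $U=(I)$, this is the free cumulant truncation of [1]. For the other observables, it repackages their color cumulant expansion so that the dependence on $t$ and $\beta$ sits entirely in scalar coefficients.

### 3.3 Beyond the loop-free approximation

The algorithm is accurate because the corrections decay down to an exponentially small floor. Let $\Delta_k$ be $k+1$ times the sum of the absolute values of all corrections of order $k$.

**Theorem 3 (Concentration of the corrections).** *There are absolute constants $C_1\ge1$ and $c_1>0$ with the following property. Let $n$ be sufficiently large, let $n\le m\le e^{\sqrt n/40}$ and $2^{-c_1n/\log m}\le\delta<1$, and fix $i,A,B$. Set*

$$L=4\lfloor c_1\sqrt{mn}\rfloor,\qquad \sigma=1+\log(1/\delta),\qquad \epsilon_k=\Big(\frac{C_1(k+\sigma)}m\Big)^{k/4}.$$

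*Then $C_1(L+\sigma)\le m/16$. With probability at least $1-\delta$, we have $\kappa_1=0$, $\kappa_2=1$, and*

$$\sum_{\ell<k\le L}\Delta_k\le\epsilon_{\ell+2}+2^{-n/200}\qquad\text{for every even }\ell\ge0 .$$

The proof has three parts.

First, we show that $\mathbb E\,\tau(H^k)\le C^k$ for $k\le\sqrt{mn}$ (Appendix B). The starting point is a bound at much lower orders, due to Bandeira et al. [8] and specialized to this model in [1]. It shows that outlying eigenvalues are rare, so that a newly added random term almost never maps one outlying eigenvector to another.

Second, the moment bound gives the decay of the corrections in the ideal model, which is the random-sign model of Speicher [9] (Appendix C). This part develops the second-moment argument of [1].

Third, we compare the two models (Appendix D). We use non-backtracking polynomials and contract long paths, as in the work of Sodin and Feldheim [10, 11] on Wigner matrices. A word on which the models differ pays a factor $2^{-\Omega(n)}$. The remaining weighted count of words of length $k$ grows roughly as $\exp(O(k^2/m))$. The two effects balance at $k\asymp\sqrt{mn}$.

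Finally, near the spectrum, polynomials of degree $L$ approximate $e^{-itx}$ for $t\lesssim L$ and $e^{-\beta x}$ for $\beta\lesssim L^2/n$. This gives the ranges in Theorem 1 (Appendix E).

## 4 Discussion

Loops are not by themselves a source of classical hardness in the sparse Pauli model. Throughout the ranges of Theorem 1, their effect on the observables can be neglected.

Several questions remain. We do not know what happens for $t\gg\sqrt{mn}$ or $\beta\gg m$, and we do not claim that either scale is a true threshold. The constant $c$ is small, so Theorem 1 does not rule out the polynomial quantum advantage suggested heuristically in [1] for $m=\Theta(n)$ and $\varepsilon=2^{-\Theta(n)}$. We have not treated the spiked model of [1], or the use of fast matrix multiplication to lower the accuracy exponent.

---

# Appendices

Throughout, $n$ is sufficiently large and $C$ denotes an absolute constant that may change from line to line. Outside Appendix B we assume $n\le m\le e^{\sqrt n/40}$, so that any fixed power of $m$ is $2^{o(n)}$.

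## A Preliminaries

### A.1 Free Appell polynomials

We use the following standard facts from [12].

- Mixed moments are sums of products of free cumulants over non-crossing partitions.
- There are at most $4^k$ non-crossing partitions of $[k]$, and their Möbius function is bounded by $4^k$.
- Mixed cumulants of free variables vanish.
- The series $K(w)=w^{-1}+\sum_{k\ge1}\kappa_kw^{k-1}$ is the compositional inverse of $G$.

The next identities go back to [7]. We include a proof.

**Lemma A.1.**

*(a) If $\kappa_1=0$ and $\kappa_2=1$, then every polynomial $g$ of degree at most $L$ satisfies $g=\sum_{h\le\deg g}\phi_h(g;K_L)\Phi_h$.*

*(b) For any matrix $Y$, we have $\tau(\Phi_h(H)Y)=\kappa_{h+1}(H,\dots,H,Y)$.*

*(c) Let $H_1,\dots,H_R$ be unitary conjugates of $H$. Form a list whose $j$-th stretch consists of $h_j$ copies of $H_j$. Then $\tau(\prod_j\Phi_{h_j}(H_j))$ is the sum of the cumulant products over those non-crossing partitions of the list that have no block inside a single stretch.*

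*Proof.* By (3), $x^k=\sum_{h\le k}\phi_{k,h}\Phi_h(x)$, where $\phi_{k,h}=[z^{-k-1}]G^{h+1}$ and $\phi_{k,k}=1$. Substituting $z=K(w)$ in this residue gives $\phi_{k,h}=-[w^{-1}]K^kK'w^{h+1}$. This involves only cumulants of order at most $k$, which proves (a).

For (c), expand $\tau(\prod_jH_j^{k_j})$ in cumulants and remove the blocks that lie inside a single stretch. If $h_j$ positions of stretch $j$ survive, they cut it into $h_j+1$ gaps. A removed block cannot straddle a survivor, because the survivor's block leaves the stretch. The removed blocks therefore form arbitrary non-crossing partitions of the gaps, and their total weight is $\phi_{k_j,h_j}$. Inverting the triangular matrix $(\phi_{k,h})$ proves (c). For (b), argue in the same way, removing the blocks that do not contain $Y$. ∎

In particular, $\tau(\Phi_h(H))=0$ for $h\ge1$. Since $\Phi_1(x)=x-\kappa_1$, it follows that $\kappa_k=\tau(\Phi_{k-1}(H)\Phi_1(H))$ for $k\ge2$.

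### A.2 Patterns and their rank

Define $W$ by $\gamma_i\gamma_j=W_{ij}\gamma_j\gamma_i$ for $i\ne j$, and $W_{ii}=0$. We use three ensembles.

- $\mathbb E_n$ refers to independent uniform signed Pauli strings on $n$ qubits.
- $\mathbb E_*$ refers to the same ensemble, conditioned on $P_i\ne I$ for all $i$.
- $\mathbb E_\infty$ refers to the *ideal model*. The $W_{ij}$ with $i<j$ are independent uniform signs, and $\gamma_i=X_i\prod_{j<i:\,W_{ji}=-1}Z_j$. These are real matrices, and every nonempty product of distinct generators has trace zero.

For a word $w$, let $\gamma_w$ be the corresponding product of generators. A *pattern* $\pi$ is a list of $p$ nonempty words $w_1,\dots,w_p$, taken up to renaming of the letters. Put $\tau_\pi=\prod_j\tau(\gamma_{w_j})$.

A pattern is *even* if every letter occurs an even number of times in total. All three expectations of $\tau_\pi$ vanish otherwise, so we consider only even patterns. A letter is *light* if it occurs twice and *heavy* if it occurs at least four times. A pattern of total length $M$ with $b$ letters has *excess* $\xi=M/2-b$. At most $4\xi$ positions carry heavy letters.

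Let $\mathcal V\subseteq\mathbb F_2^b$ be the orthogonal complement of the parity vectors of $w_1,\dots,w_p$. Let $E$ be the symmetric zero-diagonal matrix over $\mathbb F_2$ that records, for each pair of letters, the parity of their inversions in the concatenated word. The *rank* of $\pi$ is

$$r(\pi)=2\operatorname{codim}\mathcal V+\operatorname{rank}(E|_{\mathcal V}).$$

An even word of rank zero is called *balanced*.

**Lemma A.2.** *We have $\mathbb E_n\tau_\pi=2^{-nr}$ and $\mathbb E_\infty\tau_\pi=\mathbf 1[r=0]$. If $r=0$, then $\tau_\pi=1$ identically. Concatenating the words does not increase $r$. If $b\le2^{n-1}$, then $|\mathbb E_*\tau_\pi|\le2\cdot2^{-nr/2}$.*

*Proof.* The product $\tau_\pi$ vanishes unless every $\gamma_{w_j}$ is a scalar. In that case, sorting the concatenated word gives $\tau_\pi=\prod_{i<j:\,E_{ij}=1}W_{ij}$. This proves the claims about $\mathbb E_\infty$ and about $r=0$.

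On each qubit, record the $X$ and $Z$ exponents of the $b$ letters by independent uniform vectors $x,z\in\mathbb F_2^b$. That qubit contributes the factor $\mathbf 1[x,z\in\mathcal V](-1)^{x^\top Ez}$, whose mean is $2^{-r}$. The qubits are independent, which gives the formula for $\mathbb E_n$.

Restricting a bilinear form to a hyperplane lowers its rank by at most two. So shrinking $\mathcal V$ cannot decrease $r$. This proves the claim about concatenation.

Finally, imposing $P_i=I$ for all $i$ in a set $S$ shrinks $\mathcal V$ to a subspace of codimension at least $|S|$. The corresponding term is at most $2^{-n\max(r,2|S|)}\le2^{-nr/2}2^{-n|S|}$. Inclusion–exclusion gives

$$|\mathbb E_*\tau_\pi|\le(1-4^{-n})^{-b}(1+2^{-n})^b\,2^{-nr/2}\le2\cdot2^{-nr/2}.\qquad∎$$

The same computation shows that, for any graph with adjacency matrix $E$,

$$\mathbb E_n\prod_{i<j:\,E_{ij}=1}W_{ij}=2^{-n\operatorname{rank}E}. \tag{6}$$

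## B Moments at high order

Through Theorem B.3, assume that $n\le m$ and $\log m\le\sqrt n/10$. Put $S_j=\gamma_1+\dots+\gamma_j$ and $\theta=\sqrt n/40$, and fix an even integer $k_1\in[\sqrt n,2\sqrt n]$. We follow $\mathbb E\,\tau(e^{\theta S_j})$ one term at a time, as in the method of Ahlswede and Winter [13], but we first compress to the outlying eigenspace.

**Lemma B.1 (Adding one term).** *Let $S$ be Hermitian, let $x\in\mathbb R$, and let $\Pi$ be the spectral projection of $S$ onto $(x,\infty)$. For a uniform signed Pauli string $\gamma$,*

$$\mathbb E\,\tau(e^{\theta(S+\gamma)})\le e^{\theta/\sqrt m}\big(1+e^\theta\tau(\Pi)\big)\tau(e^{\theta S})+e^{\theta(x+\sqrt m+1)} .$$

*Proof.* The off-diagonal blocks of $\gamma$ satisfy $\Pi\gamma\Pi^\perp+\Pi^\perp\gamma\Pi\preceq m^{-1/2}\Pi+m^{1/2}\Pi^\perp$. With $Y=\Pi\gamma\Pi$, this gives

$$S+\gamma\preceq(\Pi S\Pi+Y+m^{-1/2}\Pi)+(x+\sqrt m+1)\Pi^\perp .$$

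The right side is block diagonal, and the trace exponential is monotone. By the Golden–Thompson inequality, the first block contributes at most $e^{\theta/\sqrt m}\tau(\Pi e^{\theta S}e^{\theta Y})$.

The matrix $Y$ has a symmetric distribution and norm at most one, so $\mathbb Ee^{\theta Y}\preceq I+e^\theta\,\mathbb EY^2$. Since $\mathbb E[\gamma\Pi\gamma]=\tau(\Pi)I$, we have $\mathbb EY^2=\tau(\Pi)\Pi$. ∎

**Lemma B.2 (Low moments).** *There is a random variable $X$ such that $\tau(S_j^{k_1})^{1/k_1}\le X$ for all $j\le m$, and $\mathbb E_ne^{e\theta X}\le e^{C\sqrt{mn}}$.*

*Proof.* Call a nonempty set of at most $k_1$ indices a short loop if the product of its terms is a scalar. Let $D$ be the largest number of pairwise disjoint short loops. We take

$$X=2\sqrt{m+k_1\|W\|}+k_1D .$$

*The deterministic bound.* Delete the terms in $D$ disjoint short loops. Their sum has norm at most $k_1D$. The remaining terms of $S_j$ contain no short loop, so their $k_1$-th moment can be computed with generators that have the same commutation signs and no loops at all.

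We now use the argument of [8], in the form needed for [1]. The ordered products of distinct generators are orthonormal. Left multiplication by $\gamma_i$ equals $\alpha_i^*+\alpha_i$, where $\alpha_i^*$ inserts the index $i$ and $\alpha_i$ removes it. For $i\ne j$ we have $\alpha_i\alpha_j^*=W_{ij}\alpha_j^*\alpha_i$. So a vector $v$ of degree $k$ satisfies

$$\Big\|\sum_i\alpha_i^*v\Big\|^2\le m\|v\|^2+\sum_{i\ne j}W_{ij}\langle\alpha_jv,\alpha_iv\rangle\le(m+k\|W\|)\|v\|^2 .$$

Expanding into $2^{k_1}$ products bounds the moment by $2^{k_1}(m+k_1\|W\|)^{k_1/2}$. The triangle inequality for Schatten norms gives the first claim.

*The loops.* Disjoint sets of terms are independent, so $\Pr(D\ge j)\le(m^{k_1}4^{-n})^j\le2^{-nj}$. Since $2e\theta k_1\le(n\log2)/2$, we obtain $\mathbb Ee^{2e\theta k_1D}\le2$.

*The commutation matrix.* First consider a principal submatrix $W'$ of size $u\le n/4$. At most $2^{2uk}$ binary $u\times u$ matrices have rank $k$. By (6), the law of $W'$ therefore has density at most $\sum_k2^{(2u-n)k}\le2$ with respect to independent signs.

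For independent signs, Hoeffding's inequality and a $1/4$-net give $\Pr(\|W'\|>y)\le2\cdot9^ue^{-y^2/16}$. Integrating, we get $\mathbb E_ne^{\|W'\|^2/32}\le2(1+2\cdot9^u)\le e^n$.

Now split $[m]$ into $g\le10m/n$ groups of size at most $n/8$. Then $\|W\|^2\le\sum_{j,j'}\|W^{(j,j')}\|^2$, where $W^{(j,j')}$ are the blocks. Sort the pairs $(j,j')$ into $g$ classes according to $j+j'$ modulo $g$. Each class contributes at most twice a sum of at most $g$ independent variables of the form $\|W'\|^2$. Jensen's inequality over the classes, as in Hoeffding's treatment of U-statistics [14], gives

$$\mathbb Ee^{\|W\|^2/(64g)}\le e^{ng}\le e^{10m}.$$

Put $Y=n\|W\|^2/m^2$. Then $\mathbb Ee^{mY/640}\le e^{10m}$. Since $\sqrt{mn}\le m$, Jensen's inequality gives $\mathbb Ee^{\sqrt{mn}\,Y/640}\le e^{10\sqrt{mn}}$. Moreover,

$$4e\theta\sqrt{m+k_1\|W\|}\le\frac{e}{10}\sqrt{mn}\sqrt{1+2\sqrt Y}\le\sqrt{mn}\,(C+Y/640).$$

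The Cauchy–Schwarz inequality combines this with the estimate for $D$. ∎

**Theorem B.3 (Moment bound).** *For even $k\le\sqrt{mn}$, we have $\mathbb E_n\tau(H^k)\le C^k$.*

*Proof.* Condition on $S_j$ and apply Lemma B.1 with $x=e\,\tau(S_j^{k_1})^{1/k_1}$. Markov's inequality gives $\tau(\Pi)\le e^{-k_1}\le e^{-\theta}/m$. Hence $F_j=\mathbb E\,\tau(e^{\theta S_j})$ satisfies

$$F_{j+1}\le e^{\theta/\sqrt m}(1+1/m)F_j+e^{\theta(\sqrt m+1)}\,\mathbb Ee^{e\theta X}.$$

Put $k_*=\sqrt{mn}$. Since $F_0=1$, Lemma B.2 gives $F_m\le e^{Ck_*}$. Now $\theta S_m=k_*H/40$ has a symmetric distribution, and $|y|^{k_*}\le40^{k_*}e^{k_*|y|/40}$. Thus $\mathbb E\,\tau(|H|^{k_*})\le C^{k_*}$. Jensen's inequality gives the lower orders. ∎

**Corollary B.4 (Counting patterns).** *Let $M\ge2$ be even.*

*(a) Let $m'$ be an integer with $m'\ge M+M^2/n$ and $\log m'\le\sqrt n/10$. Then*

$$\sum_\pi(m')^{-\xi(\pi)}\,2^{-nr(\pi)}\le C^M,$$

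*where the sum runs over all even patterns of total length $M$.*

*(b) For every $m\ge M$, at most $(CmM)^{M/4}$ balanced words in $[m]^M$ have only heavy letters.*

*Proof.* (a) There are at most $2^M$ ways to cut a word into a list of words. By Lemma A.2, it therefore suffices to treat single words.

Let $H'$ be the model with $m'$ terms on $n'=\min(n,m')$ qubits. A pattern with $b\le M/2$ letters has at least $(m'/2)^b$ labelings, and all expectations are nonnegative. So the sum over single words is at most $2^{M/2}\,\mathbb E_{n'}\tau(H'^M)$. Since $M\le\sqrt{m'n'}$, Theorem B.3 applies when $m'$ exceeds an absolute constant. For smaller $m'$, use $\|H'\|\le\sqrt{m'}$.

(b) Taking $m'=2M$ and $n$ large in (a) gives $\sum_{r(\pi)=0}M^{-\xi}\le C^M$. A pattern with only heavy letters has $\xi\ge M/4$. It therefore has at most $m^{M/2-\xi}\le(mM)^{M/4}M^{-\xi}$ labelings. ∎

*Proof of Theorem 2.* For two disjoint sets of even size, the numbers of inversions and of alternating quadruples have the same parity [1, Lemma "Trace of an even Pauli word"]. Labeling the blocks of a partition in $Z_{q,b}$ by $1,\dots,b$ therefore gives $b!$ distinct balanced words with only heavy letters. Corollary B.4(b) with $m=M=2q$ yields $b!\,|Z_{q,b}|\le(Cq)^q\le(eC)^q\,q!$. ∎

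## C Concentration in the ideal model

In this appendix and the next, the probes are two additional generators, $A=\gamma_{m+1}$ and $B=\gamma_{m+2}$. We return to fixed probes in the proof of Theorem 3. By symmetry we take $i=1$.

**Proposition C.1.** *In the ideal model, every correction of odd order vanishes. If $X$ is a correction of even order $k$, and $\nu\ge2$ is even with $k\nu\le m$, then*

$$\mathbb E_\infty|X|^\nu\le(Ck\nu/m)^{k\nu/4}.$$

*Proof.* We first write $X$ in terms of cumulants. For the correlators, move the probes to the right. Up to an overall sign, the stretches then consist of $H$ and $AHA$, or of $H$, $AHA$, $ABHBA$ and $BHB$. In these conjugates, the term $\gamma_x$ carries the respective signs

$$1,\qquad W_{x,m+1},\qquad W_{x,m+1}W_{x,m+2},\qquad W_{x,m+2}.$$

By Lemma A.1, a nonzero correction has one of three forms:

- $\kappa_k(H,\dots,H)$ with $k\ge3$;
- $\kappa_k(H,\dots,H,\gamma_1)$;
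- up to sign, a sum of at most $4^k$ products of cumulants, each of which meets at least two stretches.

Expand every copy of $H$ into its terms. For a word $w$ of length $j$, Möbius inversion gives

$$\kappa_j(\gamma_{w(1)},\dots,\gamma_{w(j)})=\chi(w)\,\tau(\gamma_w),\qquad|\chi(w)|\le16^j,$$

where $\chi(w)$ is deterministic. Indeed, a non-crossing partition contributes only if each of its blocks carries an even word. In that case, removing interval blocks one at a time shows that the product of their traces is $\tau(\gamma_w)$. In particular, the cumulant vanishes unless $w$ is even, which settles the odd orders.

Now expand $|X|^\nu=X^\nu$ in this way, and put $M=k\nu$. Each term is indexed by a choice of non-crossing partitions and by a word in $[m]^M$, obtained by concatenating the arguments of its cumulants. We claim that a term with a light letter $x$ has mean zero. We may assume that both copies of $x$ lie in the same cumulant. For the second form of $X$ we may also assume $x\ne1$, because the letter $1$ must occur at least twice in each of the $\nu$ factors.

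If the two copies lie in different stretches, the term contains a uniform sign that is independent of its other factors. Its mean is then zero.

Otherwise, that cumulant also contains a letter other than $x$, and no other factor depends on the signs $W_{xy}$. Average over these signs. For words $u,v$ that avoid $x$, we have $\tau(\gamma_u\gamma_x)=0$, and the mean of $\tau(\gamma_u\gamma_x\gamma_v\gamma_x)$ is $\tau(\gamma_u)\tau(\gamma_v)$. These are the values obtained when $\gamma_x$ is a centered variable of variance one that is free from the other generators. So the averaged cumulant is a mixed cumulant of free variables, and it vanishes. This proves the claim.

Each remaining term has mean zero unless its word is balanced, and its mean is then at most $16^M$ in absolute value. For the first and third forms, Corollary B.4(b) gives

$$\mathbb E_\infty X^\nu\le64^M\,m^{-M/2}(CmM)^{M/4}.$$

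For the second form, the normalization is $m^{-(M-\nu)/2}$. Deleting the letter $1$ leaves a balanced word of length at most $M-2\nu$ with only heavy letters. There are thus at most $2^M(CmM)^{(M-2\nu)/4}$ contributing words, and the same bound follows. ∎

## D Comparison with the sparse Pauli model

### D.1 Contracting a pattern

Number the positions of a pattern consecutively. We use three local configurations.

- A *backtrack* is a subword $xx$. Let $d$ be their number.
- A *hairpin* is a subword $xyx$ with $x$ light and $y$ heavy. Let $q$ be their number.
- Two distinct light letters are *parallel* if they occur as the two disjoint subwords $xy$ and $yx$.

Subwords are always read inside a single word, without wrapping around.

Parallel letters form maximal nested chains, which occur as $x_1\cdots x_l$ and $x_l\cdots x_1$. We call these chains *ribbons*, allowing $l=1$, and we let $s$ be their number. Thus $s$ is the number of light letters minus the number of parallel pairs.

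The *core* of $\pi$ is obtained by replacing each ribbon with a single light letter. It has the same excess and the same number of words. It also has the same rank, because a product of independent uniform Pauli strings is uniform up to a phase, which cancels against the reversed product. Its length is at most $4\xi+2s$. The core and the $s$ ribbon lengths determine $\pi$.

**Lemma D.1 (Few ribbons).** *Every even pattern satisfies $s+p\le2\xi+3r+2d+q$.*

*Proof.* Read each word cyclically, and call the gap between its last and first positions its *root*. The light positions cut the words into arcs, each consisting of zero or more heavy positions. Continue an arc that ends at one copy of a light letter by the arc that starts at the other copy. We call the resulting cycles *faces*, and the degree of a face is its number of arcs. A word with no light letter is a face of degree zero. Each face $f$ carries a possibly empty word $u_f$ of heavy letters.

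Suppose that there are $\lambda$ light letters and $F$ faces, and put $g=\lambda+p-F$. Since $\mathbb E_n[\gamma\otimes\gamma]=2^{-n}\,\mathrm{SWAP}$, averaging $\tau_\pi$ over the light letters gives $2^{-ng}\prod_f\tau(\gamma_{u_f})$.

Let $\rho$ be the dimension of the span of the parity vectors of the $u_f$. The last product has absolute value at most one, and it is nonzero with probability $4^{-n\rho}$. By Lemma A.2,

$$g+2\rho\le r .$$

Let $\mathcal T$ be the set of letters that occur an odd number of times in some $u_f$ of length at most three. Choosing a basis among the parity vectors of these short words shows that $|\mathcal T|\le3\rho$.

We now assign charges to the faces. A face receives:

- $1$ for each heavy position whose letter is in $\mathcal T$, and $1/2$ for each other heavy position;
- $2$ for each root and each backtrack that it contains;
- $1$ for each hairpin whose middle position it contains.

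A heavy letter of multiplicity $\mu\ge4$ contributes $\mu-2\ge\mu/2$ to $2\xi$. The total charge is therefore at most $2\xi+2|\mathcal T|+2p+2d+q$.

We claim that every face has charge at least $3-\deg f$, with one type of exception. Only degrees at most two need checking.

*Degree zero.* The face contains a root. It also contains either two heavy positions or a single letter of $\mathcal T$. Its charge is at least $3$.

*Degree one.* A root or a backtrack suffices. Otherwise the face comes from a subword $xu_fx$ without backtracks, and $u_f$ is nonempty.

- If $|u_f|=1$, there is a hairpin and a letter of $\mathcal T$.
- If $|u_f|=2$, the two letters are distinct and both lie in $\mathcal T$.
- If $|u_f|=3$, at least one letter lies in $\mathcal T$.
- If $|u_f|\ge4$, each position gives at least $1/2$.

In each case the charge is at least $2$.

*Degree two.* A root suffices, and so do two heavy positions. A single heavy position carries a letter of $\mathcal T$, and it also suffices. In the remaining case the face consists of two empty arcs and contains no root, so it determines a parallel pair. Such faces are the exceptions, and each falls short by at most one.

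Finally, $\sum_f(3-\deg f)=3F-2\lambda=\lambda+3p-3g$. Subtracting the number of parallel pairs gives

$$s+3p-3g\le2\xi+6\rho+2p+2d+q .$$

Since $3g+6\rho\le3r$, the lemma follows. ∎

### D.2 Summing over patterns

**Lemma D.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\Lambda=\lfloor c_0\sqrt{mn}\rfloor$ and $D\ge0$. Then*

$$\sum_\pi\binom{\Lambda}{p}\,m^{-\xi}\,\big|\mathbb E_*\tau_\pi-\mathbb E_\infty\tau_\pi\big|\le m^{3D}\,2^{-n/15},$$

*where the sum runs over even patterns of length at most $\Lambda$ with $d\le D$.*

*Proof.* By Lemma A.2, only patterns with $r\ge1$ contribute, and for these $\mathbb E_\infty\tau_\pi=0$.

Distinct hairpins are disjoint. For a non-identity $\gamma_y$, averaging over the light letter of a hairpin gives $\mathbb E_*[\gamma_x\gamma_y\gamma_x]=-\gamma_y/(4^n-1)$. Hence $|\mathbb E_*\tau_\pi|\le2^{-nq}$. This is the purpose of conditioning on non-identity terms. Combining with Lemma A.2, and writing $n'=\lfloor n/9\rfloor$,

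$$|\mathbb E_*\tau_\pi|\le2\cdot2^{-n(r+q)/3}\le2\cdot2^{-n/9}\cdot2^{-n'r}\cdot2^{-n(r+q)/9}. \tag{7}$$

Let $M$ be the length of the core of $\pi$, and define

$$m'=M+\lceil M^2/n'\rceil,\qquad\eta=\min\Big\{1,\frac{M+n/100}{\Lambda}\Big\}.$$

Take $c_0\le1/100$. Since $m'\le2M+10M^2/n\le100(M+n/100)^2/n$, we have

$$\eta^{-2}m'/m\le3c_0 .$$

Indeed, the left side is at most $2c_0+10c_0^2$ when $\eta=1$, and at most $100c_0^2$ otherwise.

Since $1/m\le\eta\le1$, Lemma D.1 gives

$$\binom\Lambda s\binom\Lambda p\le\eta^{-(s+p)}(1+\eta)^{2\Lambda}\le\eta^{-2\xi}\,m^{3r+2d+q}\,e^{2M+n/50}.$$

The same lemma gives $M\le4\xi+2s\le8\xi+6r+4d+2q$. For $m\ge1/(3c_0)$, it follows that $(3c_0)^\xi\le(3c_0)^{M/8}m^{r+d+q}$. Altogether,

$$\binom\Lambda s\binom\Lambda p\,m^{-\xi}\le e^{n/50}\,m^{3D}\,m^{4(r+q)}\,\big(e^2(3c_0)^{1/8}\big)^M(m')^{-\xi}. \tag{8}$$

Multiply (7) by (8). The factor $m^{4(r+q)}2^{-n(r+q)/9}$ is at most one, and what remains on the right depends only on the core. Each core arises from at most $\binom\Lambda s$ patterns, since the ribbon lengths are positive and sum to at most $\Lambda$.

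We now sum over cores of length $M$ using Corollary B.4(a) with $n'$ qubits. It applies because $\log m'\le\log m\le\sqrt{n'}/10$. The sum in the lemma is at most

$$2\cdot2^{-n/9}e^{n/50}\,m^{3D}\sum_{M\ge2}\big(Ce^2(3c_0)^{1/8}\big)^M .$$

For small $c_0$, this is at most $m^{3D}2^{-n/15}$. ∎

### D.3 Transferring moments of the corrections

**Proposition D.3.** *Let $X$ be a correction of order $k$, and let $\nu\ge2$ be even with $6k\nu\le\Lambda$. Then*

$$\big|\mathbb E_*|X|^\nu-\mathbb E_\infty|X|^\nu\big|\le m^{31\nu}\,2^{-n/15}.$$

*Proof.* Let $V_j=m^{-j/2}\sum_w\gamma_w$, summed over the words $w\in[m]^j$ without backtracks. Using only $\gamma_x^2=I$, we have $V_0=I$, $V_1=H$, $HV_1=V_2+I$, and

$$HV_j=V_{j+1}+(1-1/m)V_{j-1}\qquad(j\ge2).$$

Put $V(u)=\sum_{j\ge0}V_ju^j$ and $v(u)=\sum_{j\ge1}v_ju^j$, where $v_j=\tau(V_j)$. With $z=u^{-1}+(1-1/m)u$, the recursion says that

$$(z-H)^{-1}=\frac{uV(u)}{1-u^2/m}.$$

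Taking the trace shows that $w=G(z)$ satisfies $u=w\psi(u)$, where $\psi(u)=(1-u^2/m)/(1+v(u))$. By (3),

$$\sum_h\Phi_h(H)w^h=\frac{V(u)}{1+v(u)} .$$

Lagrange inversion gives $[w^h]u^j=(j/h)[u^{h-j}]\psi(u)^h$ for $1\le j\le h$. So $\Phi_h(H)$ is a universal polynomial in the $V_j$ and $v_j$. Because $j/h\le1$, its coefficients are bounded in absolute value by those of

$$[u^h]\;V(u)\,(1+u^2/m)^h\,(1-v(u))^{-h-1}. \tag{9}$$

By Appendix A.1, $X$ is the trace of a product of at most four factors $\Phi_h(H)$ and at most four probes, counting $\gamma_1$ as a probe. The same holds for $\overline X$, with the order reversed. The degrees of the Appell factors sum to at most $k$.

Multiply out $|X|^\nu$ using (9). Each term consists of $\nu$ main traces, in which every $\Phi_h$ has been replaced by some $V_j$, and an ordered product $v_{j_1}\cdots v_{j_l}$ with $l\le k\nu$. The coefficient of a term may be taken to be at most

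$$(1+1/m)^{k\nu}\binom{5k\nu+l-1}{l}\le e\binom\Lambda l$$

in absolute value. There are at most $(k+1)^{4\nu}\le m^{4\nu}$ choices for the indices of the $V_j$ in the main traces. Fix one such choice.

Now expand all factors into words, omitting empty main traces. The resulting patterns have the following properties.

- The length $M$ is at most $k\nu+4\nu\le\Lambda$.
- The number of words satisfies $l\le p\le k\nu+\nu\le\Lambda/2$, so $\binom\Lambda l\le\binom\Lambda p$.
- Backtracks occur only at junctions inside the main traces, so $d\le8\nu$.
- The pattern determines $(j_1,\dots,j_l)$.

A pattern with $b$ letters arises from at most $m^b$ labelings, since the labels of the probes are forced. Each labeling has normalization at most $m^{2\nu-M/2}$. Terms with no words cancel between the two models. The difference of the expectations is therefore at most $e\,m^{6\nu}$ times the sum in Lemma D.2, with $D=8\nu$. ∎

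### D.4 Completing the proof of concentration

*Proof of Theorem 3.* We first work under $\mathbb E_*$, with random probes. Let $C$ be the constant in Proposition C.1, and put $C'=2e^{40}C$ and $C_1=4\cdot48^4C'$. Choose $c_1$ so small that

$$12(L+\sigma)\le\Lambda,\qquad C_1(L+\sigma)\le m/16,\qquad m^{62(\sigma+1)}\le2^{n/60}.$$

For $1\le k\le L$, set

$$\lambda_k=\mathbf 1[k\text{ even}]\Big(\frac{C'(k+\sigma)}m\Big)^{k/4}+2^{-n/100}.$$

Take $\nu=2$ for odd $k$. For even $k$, take $\nu=2\lceil\sigma/k\rceil$, so that $k+\sigma\le k\nu\le2(k+\sigma)$. By Propositions C.1 and D.3 and Markov's inequality, each correction $X$ of order $k$ satisfies

$$\Pr\nolimits_*(|X|>\lambda_k)\le e^{-10(k+\sigma)}+2^{-n/20}\lambda_k^{-\nu}.$$

If $\nu=2$, then $\lambda_k^\nu\ge2^{-n/50}$. If $\nu>2$, then $k<\sigma$, and $\lambda_k^\nu\ge m^{-k\nu/4}\ge m^{-\sigma}\ge2^{-n/50}$. There are at most $3(k+1)^3$ corrections of order $k$. By a union bound, all corrections of order at most $L$ lie below their thresholds, except with probability at most $\delta/10$.

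Next we fix the probes. The Clifford group acts transitively on pairs of distinct non-identity Pauli strings with a given commutation sign. It preserves the law of $(\gamma_1,\dots,\gamma_m)$, and the signs of the probes cancel. Each of the two types of pair has probability at least $1/3$. So fixing $A$ and $B$ multiplies the failure probability by at most three.

In the original ensemble, the $P_i$ are distinct and non-identity except with probability at most $m^24^{-n}$. On that event $\kappa_1=0$ and $\kappa_2=1$. The total failure probability is at most $\delta$.

On the good event, $\Delta_k\le3(k+1)^4\lambda_k$. Since $3(k+1)^4\le48^k$, this gives

$$\Delta_k\le\tfrac12\epsilon_k\,\mathbf 1[k\text{ even}]+3(k+1)^4\,2^{-n/100}.$$

For $k+2\le L$ we have $\epsilon_{k+2}/\epsilon_k\le e^{1/2}/4<1/2$. Summing over $\ell<k\le L$ completes the proof. ∎

## E Analysis of the classical algorithm

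Assume the hypotheses of Theorem 1, with $c$ sufficiently small, and work on the event of Theorem 3. Put $T=\beta+4t$ and $\mathcal K=\sum_{3\le k\le L}k|\kappa_k|$. Taking $\ell=2$ and $\ell=0$ in Theorem 3 gives

$$\mathcal K\le6C_1\sigma/m\le n/m,\qquad\sum_{\text{order}\le L}(|\mathbf h|+1)|\Gamma_{\mathbf h}|\le2. \tag{10}$$

For $|w|=1$ and $\ell\le L$, it follows that $|K_\ell(w)-2\operatorname{Re}w|\le\mathcal K$ and $|K_\ell'(w)|\le3$. By (4),

$$|\phi_h(f;K_\ell)|\le\frac3{2\pi}\int_0^{2\pi}|f(K_\ell(e^{i\vartheta}))|\,d\vartheta. \tag{11}$$

### E.1 Approximation error

Consider the filled ellipses

$$\mathcal E_y=\{v+v^{-1}:1\le|v|\le e^y\}=\{x:|x-2|+|x+2|\le4\cosh y\}.$$

The second description shows that $\mathcal E_y$ contains the $y^2$-neighborhood of $[-2,2]$. Put $y_0=2n/L$. Then $\sqrt{n/m}\le y_0\le\sqrt{n/m}/c_1$.

**Lemma E.1.** *The spectrum of $H$ and the curve $\{K_L(w):|w|=1\}$ lie in $\mathcal E_{y_0}$.*

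*Proof.* By (10), the curve lies in $\mathcal E_{\sqrt{n/m}}$. Define the polynomial $g$ by $g(v+v^{-1})=v^L+v^{-L}$. Lemma A.1(a) and (11) give

$$\tau(g(H))=\phi_0(g;K_L)\le6e^{L\sqrt{n/m}}\le6e^n .$$

Since $L$ is even, $g+2\ge0$ on the real line. An eigenvalue $\pm2\cosh y$ therefore forces $2^{-n}e^{Ly}\le6e^n+2$, and hence $y\le y_0$. ∎

**Lemma E.2 (Error of the truncation).** *For even $\ell\le L/4$,*

$$|N-\widehat N_\ell|\le\frac{C\,e^{2\beta+T\mathcal K}}{\sqrt{1+\beta}}\big(\epsilon_{\ell+2}+2^{-n/200}\big).$$

*Proof.* **Step 1: polynomial approximation.** On $\mathcal E_{2y_0}$ we have

$$|f_j|\le\exp(2\beta_j\cosh2y_0+2t\sinh2y_0)\le\exp\big(2\beta_j+C\beta n/m+Ct\sqrt{n/m}\big)\le e^{2\beta_j+n/10}.$$

The last step uses $\beta\le cm$ and $t\le c\sqrt{mn}$.

Truncate the Laurent series of $f_j(v+v^{-1})$ to the powers between $-L/4$ and $L/4$. This defines a polynomial $g_j$ of degree at most $L/4$. By Cauchy's estimate, on $\mathcal E_{y_0}$,

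$$|f_j-g_j|\le2e^{2\beta_j+n/10}\sum_{l>L/4}e^{-ly_0}\le m\,e^{-n/2}\,e^{2\beta_j+n/10}.$$

By Lemma E.1, replacing every $f_j$ with $g_j$ changes $N$ by at most $Cm\,e^{2\beta-n/10}$.

Now expand each $g_j$ by Lemma A.1(a), and replace $\phi_h(g_j;K_L)$ with $\phi_h(f_j;K_L)$. By Lemma E.1, (10) and (11), this costs an error of the same size. Thus

$$\Big|N-\sum_{0\le h_1,\dots,h_R\le L/4}\Gamma_{\mathbf h}\prod_j\phi_{h_j}(f_j;K_L)\Big|\le Cm\,e^{2\beta-n/10}. \tag{12}$$

**Step 2: truncating the corrections.** Define

$$I_j=e^{(\beta_j+t)\mathcal K}\,\frac1{2\pi}\int_0^{2\pi}e^{-2\beta_j\cos\vartheta}\,d\vartheta .$$

A Gaussian estimate of the one nontrivial integral gives $\prod_jI_j\le Ce^{2\beta+T\mathcal K}/\sqrt{1+\beta}$. By (11), both $|\phi_h(f_j;K_L)|$ and $|\phi_h(f_j;K_\ell)|$ are at most $3I_j$.

Let $F_j$ be a primitive of $f_j$. Integration by parts in (4) gives

$$\phi_h(f_j;K_\ell)=\frac{h+1}{2\pi i}\oint_{|w|=1}F_j(K_\ell(w))\,w^h\,dw .$$

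The segment from $K_\ell(w)$ to $K_L(w)$ stays within distance $\mathcal K$ of $2\operatorname{Re}w$. Integrating $f_j$ along it yields

$$|\phi_h(f_j;K_L)-\phi_h(f_j;K_\ell)|\le(h+1)\,I_j\sum_{\ell<k\le L}\Delta_k .$$

In (12), drop the terms of order greater than $\ell$, and replace $K_L$ with $K_\ell$ in the others. By (10), the total error of this step is at most $C\big(\prod_jI_j\big)\sum_{\ell<k\le L}\Delta_k$. Theorem 3 bounds the last sum. The error in (12) is absorbed by the term $2^{-n/200}$. ∎

**Lemma E.3 (Partition function lower bound).** *We have $z_\beta\ge C^{-1}e^{2\beta-C\beta\sigma/m}(1+\beta)^{-3/2}$.*

*Proof.* For $U=(I)$, $t=0$ and $\ell=2$, the estimate (5) is the semicircle integral

$$s_\beta=\frac1{2\pi}\int_{-2}^2e^{-\beta x}\sqrt{4-x^2}\,dx\asymp e^{2\beta}(1+\beta)^{-3/2}.$$

Let $\beta_0=c_2m/\sigma$ for a small absolute constant $c_2$, so that $\beta_0\ge1$ for large $n$. By Lemma E.2 and (10), $|z_{\beta'}-s_{\beta'}|\le s_{\beta'}/2$ for all $\beta'\le\min(\beta,\beta_0)$. This settles the case $\beta\le\beta_0$.

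If $\beta>\beta_0$, it also shows that $\log z_{\beta_0}-\log z_{\beta_0/2}\ge\beta_0-C$. Convexity of $\log z_\beta$ then gives

$$\log z_\beta\ge\log z_{\beta_0}+(2-2C/\beta_0)(\beta-\beta_0),$$

which implies the claim. ∎

### E.2 The full algorithm

*Proof of Theorem 1.* Lemmas E.2 and E.3, together with (10), give an absolute constant $C_2\ge1$ such that

$$|N-\widehat N_\ell|\le C_2(1+\beta)\,e^{C_2T\sigma/m}\big(\epsilon_{\ell+2}+2^{-n/200}\big)\,z_\beta .$$

Since $T\le5cm$, we may take $c$ so small that $C_2T/m\le a/10$. Set

$$\varepsilon'=\frac{\varepsilon\,e^{-a\sigma/10}}{10C_2(1+\beta)},$$

and let $\ell\ge0$ be the smallest even integer with $\epsilon_{\ell+2}\le\varepsilon'$.

For large $n$, we have $\varepsilon'\ge e^{-2cn}\ge2^{-n/200}$. Also $\epsilon_k\le2^{-k}$ for $k\le L$. It follows that $\ell\le3cn\le L/4$ and $\ell+\sigma\le4cm$.

**Approximation.** With this cutoff, $|N-\widehat N_\ell|\le\varepsilon z_\beta/5$, and the same holds for the estimate of $z_\beta$.

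We evaluate the coefficients (4) by truncating the Taylor series of $f_j$ and extracting residues. On the unit circle $|K_\ell|\le3$, and $z_\beta\ge1$ by Jensen's inequality. So $O(1+T+\log(1/\varepsilon))$ Taylor terms suffice to keep the total error below $\varepsilon z_\beta/4$.

This gives observable 1, for which we take $\beta=0$, and observable 2. Observables 3–5 are the ratios $N/z_\beta$, up to the known sign $J_i$ in case 3. Since $|N|\le z_\beta$, each ratio has error at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$.

**Running time.** Steps 2 and 3 of the algorithm take time polynomial in $\ell$, $T$ and $\log(1/\varepsilon)$, and $\ell=O(\log(1/\varepsilon'))$. If $\ell=0$, Step 1 needs only the commutation sign of the probes. Suppose now that $\ell\ge2$.

As in [1], split each required moment into two halves with at most $\ell/2$ factors of $H$, and expand both halves in the Pauli basis. A product with $j$ factors of $H$ contains at most $(em/j)^j$ strings. Since $m(em/j)^j\le(j+1)(em/(j+1))^{j+1}$, Step 1 costs

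$$O\big(n\operatorname{poly}(\ell)\,(2em/\ell)^{\ell/2}\big).$$

By minimality, $\epsilon_\ell>\varepsilon'$. Using $1+\sigma/\ell\le a^{-1}e^{a\sigma/\ell}$, we obtain

$$\operatorname{poly}(\ell)\Big(\frac{2em}\ell\Big)^{\ell/2}\le\operatorname{poly}(\ell)\,(\varepsilon')^{-2}\Big(2eC_1\Big(1+\frac\sigma\ell\Big)\Big)^{\ell/2}\le(\varepsilon')^{-2}\,(C/a)^\ell\,e^{a\sigma/2}.$$

Minimality also gives $(4cC_1)^{\ell/4}\ge\epsilon_\ell>\varepsilon'$. So $(C/a)^\ell\le(\varepsilon')^{-a}$ once $4cC_1\le(a/C)^{4/a}$. Step 1 therefore takes time

$$O\big(n\,(\varepsilon')^{-2-a}e^{a\sigma/2}\big)\le O\!\left(n\,\delta^{-a}\Big(\frac{1+\beta}{\varepsilon}\Big)^{2+a}\right).\qquad∎$$
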